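\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\mc}{\mathcal}
\newcommand{\ch}{\mathcal{H}}
\newcommand{\D}{\Delta}
\newcommand{\F}{\mathbb{F}}
\newcommand{\near}{\mathsf{near}}
\newcommand{\far}{\mathsf{far}}
\newcommand{\tri}{\mathsf{tri}}
\newcommand{\same}{\mathsf{same}}

\title{The Optimal Length of Pliable Index Coding Is Undecidable at Maximum Degree Four, and the Optimal Rate at Maximum Degree Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A pliable index coding (PICOD) problem is a hypergraph whose vertices are messages and whose edges are the sets of messages that the clients lack. One broadcast must let each client learn some message in its edge. Tulasi Sowjanya, Subramanian and Krishnan placed the optimal length between the nesting number $\eta$ and the maximum degree $\D$, characterized it for $\D\le3$, and asked for a characterization at larger degrees. We show that no such characterization can be checked by an algorithm. When arbitrary encoders over arbitrary finite fields are allowed, it is undecidable whether the optimal length is $3$ or $4$, even if $\eta=3$, $\D=4$ and no client lacks more than $16$ messages. More generally, for fixed $1\le\ell<\D$, deciding whether length $\ell$ suffices takes polynomial time if $\D=2$, is NP-complete if $\D\ge3$ and $\ell\le2$, and is undecidable if $\ell\ge3$. For the optimal rate, which need not be an integer, the transition comes one degree earlier. The rate is computable in polynomial time for $\D\le2$. In contrast, whether the rate of an arbitrary index coding problem is at most a given rational number reduces to whether a PICOD problem with $\D=3$ and edges of size at most $13$ has rate at most $9/4$. The latter question is therefore undecidable, and nonlinear codes can beat all vector linear codes already at degree three.
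\end{abstract}

\section{Introduction}
In index coding \cite{BK}, a server broadcasts to clients which already hold some of its messages, and each client has to recover one prescribed message. Brahma and Fragouli \cite{BF} introduced \textit{pliable index coding (PICOD)}, in which any new message will do. The messages that a client lacks form its \textit{request-set}, and the request-sets are the edges of a hypergraph $\ch$ \cite{KMK}. The basic quantity is the optimal length $\beta(\ch)$, the least number of broadcast symbols that satisfies all clients over some finite field. Its counterpart for long messages is the optimal rate $\rho(\ch)$.

Short schemes have been obtained by random coding \cite{BF}, greedy algorithms \cite{SF} and conflict-free colorings \cite{KMK}, and converses by decoding chains \cite{LT,OVSK}. NP-hardness results for unrestricted hypergraphs appear in \cite{BF,SF}. Tulasi Sowjanya, Subramanian and Krishnan \cite{SSK} proved that
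\begin{equation}\label{eq:sandwich}
\eta(\ch)\le\beta(\ch)\le\D(\ch),
\end{equation}
where $\D$ is the maximum degree and $\eta$ is their nesting number (see \cite{SK} for a later variant). They combined (\ref{eq:sandwich}) with the criterion for index coding at length two \cite{BKL,MCJ} to characterize $\beta$ for $\D\le3$. Their paper closes with two questions. Can the conditions for lengths one and two be checked in polynomial time? Can the characterization be continued beyond $\D=3$?

Coding problems of unrestricted structure are known to be undecidable. Li \cite{Li} proved this for the solvability of network coding, which is equivalent to that of index coding \cite{EEL}. K\"uhne and Yashfe \cite{KY} proved it for entropic matroids, and Yashfe \cite{Y} for almost entropic matroids. It is also undecidable whether the rate of an index coding problem is strictly below a given integer \cite[Theorem 9]{Bag}. These results do not address (\ref{eq:sandwich}) at small $\D$, where a reduction faces two obstacles. A pliable client is free to decode a message other than the intended one. Moreover, a message can appear in only three or four request-sets, including those spent on taking this freedom away.

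This paper answers both questions of \cite{SSK} and finds the exact degree at which undecidability begins. The main idea is to use the nested collections of \cite{SSK}, introduced there for a converse, to force decoding choices at a very low cost in degree. Section \ref{sec:model} gives the model and the tools. In Section \ref{sec:length} we classify the question ``is $\beta(\ch)\le\ell$?'' for every fixed length $\ell$ and degree bound $\D>\ell$ (Theorem \ref{thm:length}). It is solvable in polynomial time for $\D=2$, NP-complete for $\D\ge3$ and $\ell\le2$, and undecidable for $\ell\ge3$. Undecidability holds even when (\ref{eq:sandwich}) reads $3\le\beta\le4$ and all edges have size at most $16$. Here, as in the definition of $\beta$ in \cite{SSK}, neither the field nor the form of the encoder is restricted.

In Section \ref{sec:rate} we show that the rate problem at degree three contains the rate problem of general index coding. Given an index coding problem $\mc I$ and a rational $\lambda>0$, we construct a hypergraph $\ch$ with $\D(\ch)=3$ and edges of size at most $13$ such that $\rho(\ch)\le9/4$ if and only if $\rho(\mc I)\le\lambda$ (Theorem \ref{thm:rate}). Undecidability and the insufficiency of linear codes at degree three follow (Corollary \ref{cor:rate}). Both theorems pass through index coding at length or rate three, whose feasibility was studied in \cite{KL}. We prove the facts that we need about it. Section \ref{sec:discussion} lists some remaining questions.

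\textit{Some notation and basic definitions:} We write $[n]=\{1,\dots,n\}$ and often omit the braces around single elements. Logarithms are to base two. Edges of hypergraphs are non-empty, and $\D(\ch)$ is the largest number of edges through a vertex. Every edge has \textit{depth} at least $1$, and an edge has depth at least $j+1$ if it contains two disjoint edges of depth at least $j$. The largest depth is the \textit{nesting number} $\eta(\ch)$ of \cite{SSK}.

A \textit{polymatroid} on a finite set $V$ is a monotone submodular function $f:2^V\to\mathbb R$ with $f(\emptyset)=0$. We call $f(S)$ the \textit{rank} of $S$, use commas for unions, and put $f(S|T)=f(S,T)-f(T)$. A set $S$ \textit{lies in} $T$ if $f(S|T)=0$. Two sets that lie in each other can be interchanged in any rank computation. A \textit{unit} is an element of rank $1$. A set $B$ of units is \textit{independent} if $f(B)=|B|$. Two units $x,y$ are \textit{parallel} if $f(x,y)=1$; this is an equivalence relation.

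\section{System Model and Rank Functions of Codes}\label{sec:model}
It is convenient to treat PICOD and index coding together. A \textit{problem} $\mc G$ has messages $b_v$, $v\in V$, and a non-empty set of clients. A client is a pair $(D,S)$ of disjoint subsets of $V$ with $D\ne\emptyset$. It knows the messages outside $D\cup S$ and wants any one message in $D$. A PICOD hypergraph has the client $(R,\emptyset)$ for each edge $R$. An index coding problem has only clients $(d,S)$ with a single demand $d$.

A \textit{code} is an arbitrary map $E:\F_q^V\to\mc X$ such that every client has a $d\in D$ for which $b_d$ is determined by $E(b)$ and the messages it knows. As in \cite{SSK}, the choice of $d$ does not depend on the values of the messages. The \textit{rate} of the code is $\log|\mc X|/\log q$, and $\rho(\mc G)$ is the infimum of the rates over all codes and all $q$. A code with $\mc X=\F_q^\ell$ is a \textit{scheme of length $\ell$}, and $\beta(\mc G)$ is the least length over all $q$.

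A code is \textit{(vector) linear} if the messages are vectors in $\F^a$ for a finite field $\F$ and $E$ is $\F$-linear. Let $U_v$ be the image of the $v$th message. If $\dim U_d=a$, a client lacking the set $R$ can decode $b_d$ exactly when $U_d\cap\sum_{v\in R\setminus d}U_v=0$. A linear code with $\mc X=\F^{\ell a}$ is a scheme of length $\ell$ with $q=|\F|^a$.

\subsection{Rank functions}
Let $b_v$, $v\in V$, be independent and uniform on finite sets, let $X$ be the output of a finite, possibly noisy, channel with these inputs, and let $\gamma>0$. Put $f(S)=\gamma I(b_S;X|b_{V\setminus S})$. For disjoint $S,T$ the chain rule gives
\begin{equation}\label{eq:cond}
f(S|T)=\gamma I\big(b_S;X,b_{V\setminus(S\cup T)}\big).
\end{equation}
This is nonnegative and decreases as $T$ grows, so $f$ is a polymatroid. Let $\mc M$ be the class of pointwise limits of such functions. The \textit{rank function of a code} is obtained with $X=E(b)$ and $\gamma=1/\log q$.

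We say that a polymatroid $f$ \textit{serves $\mc G$ at level $k$} if every client $(D,S)$ has a $d\in D$ with $f(d\,|\,(D\cup S)\setminus d)\ge k$. We fix one such $d$ and say that the client \textit{decodes} it. By (\ref{eq:cond}), the rank function of a code serves the problem at level $1$. It also has $f(v)\le1$ for all $v$, and $f(V)$ is at most the rate.

The next two lemmas are forms of known facts, proved here for completeness. The first is an analogue of the closure properties in \cite{MC}. The second is a multi-letter description of the rate (compare \cite{AK}), with errors removed by translation as in \cite{LE}.

\begin{lemma}\label{lem:closure}
The following operations on $f\in\mc M$ produce members of $\mc M$.
\begin{itemize}
\item[(a)] Passing to the function $S\mapsto f(S|P)$ on a set $U\subseteq V\setminus P$.
\item[(b)] Adjoining a \emph{free} element $u$ of rank $t\ge0$, that is, one with $f(u|C)=t$ for all $C\subseteq V$.
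\item[(c)] For $F\subseteq V$ and $0\le t\le f(F)$, adjoining an element $u$ of rank $t$ that is \emph{generic in $F$}, that is, one with $f(u|C)=\min\{t,f(F|C)\}$ for all $C\subseteq V$.
\end{itemize}
\end{lemma}
\begin{proof}
By continuity we may assume that $f$ comes from a channel. For (a), append $b_{V\setminus(U\cup P)}$ to the output and regard $b_P$ as noise. For (b), use the channel $n$ times, replace $\gamma$ by $\gamma/n$, and add an input of $\lfloor nt/\gamma\rfloor$ bits that is shown in the output. Then let $n\to\infty$.

For (c), put a group structure on each input alphabet, take a new uniform input $b_u=(b_{u,v})_{v\in F}$, and feed $b_v+b_{u,v}$ to the channel for $v\in F$. Old ranks are unchanged, and $C\cup u$ has rank $f(C,F)$. Now use this channel $n$ times with scale $\gamma/n$. Replace the input $b_u^n$ by an index $M$ of $\lfloor nt/\gamma\rfloor$ bits, which selects a word from a uniformly random codebook $\mc C$, and append $\mc C$ to the output. Old ranks are again unchanged. By (\ref{eq:cond}), the rank of $u$ over $C$ is
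\[
\tfrac{\gamma}{n}\,I\big(M;X^n,b^n_{V\setminus C}\,\big|\,\mc C\big)\le\min\{t,f(F|C)\}.
\]
Let $t'$ be positive and smaller than this minimum. Given all but $\lfloor nt'/\gamma\rfloor$ bits of $M$, the remaining bits can be decoded with vanishing error, by Shannon's random coding theorem. Hence the left side is at least $t'-o(1)$, and it converges to the minimum.
\end{proof}

When $t=f(F)$ we call $u$ a \textit{copy} of $F$. By taking copies and restricting, we see that if $h\in\mc M$ and each message $v$ is assigned a subset $\hat v$ of the ground set of $h$, then $S\mapsto h(\bigcup_{v\in S}\hat v)$ belongs to $\mc M$.

\begin{lemma}\label{lem:rate}
Let $k,\lambda>0$. Then $\rho(\mc G)\le\lambda$ if and only if some $f\in\mc M$ with $f(V)\le k\lambda$ serves $\mc G$ at level $k$. In that case $f$ can be taken to be $k$ times a limit of rank functions of codes, so that $f(v)\le k$ for all $v$.
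\end{lemma}
\begin{proof}
If $\rho(\mc G)\le\lambda$, take codes with rates tending to $\rho(\mc G)$. Pass to a subsequence along which the decoding choices are constant and the rank functions converge, and multiply the limit by $k$.

Conversely, let $f$ be given and let $\epsilon>0$. By (\ref{eq:cond}) there are a channel and an $r>0$ such that $I(b_V;X)\le(\lambda+\epsilon)r$ and $I(b_d;X,b_{V\setminus(D\cup S)})>r$ for each client and its decoded message $d$. Let $q=2^{\lfloor nr\rfloor}$ and let $M$ be uniform on $\F_q^V$. Map each $M_v$ to $n$ channel inputs by an independent random codebook, and let $W$ consist of $X^n$ and the codebooks. Each client can recover $M_d$ from $W$ and its side-information with vanishing error, by treating its other unknown inputs as noise. Also $I(M;W)\le nI(b_V;X)$.

For a value $w$ of $W$, let $G_w\subseteq\F_q^V$ be the set of tuples on which all these decoders are correct when given $w$. Since $\Pr(M\in G_W)\to1$, we have $H(M|W)\le\max_w\log|G_w|+o(n)$. Thus some $G_w$ has density at least $2^{-nI(b_V;X)-o(n)}$. A random choice shows that $2^{nI(b_V;X)+o(n)}$ translates of it cover $\F_q^V$. The server names a translate $G_w+a$ containing the message tuple. Each client subtracts $a$ from its side-information, runs its decoder with $w$, and adds $a_d$. This code makes no errors and has rate at most $\lambda+\epsilon+o(1)$.
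\end{proof}

\subsection{Forcing a decoding choice}
The first assertion below is the nesting bound of \cite{SSK}. The second is the use that we make of it.

\begin{lemma}\label{lem:force}
Let a polymatroid $f$ serve a hypergraph at level $k$, and let $B$ be an edge of depth at least $j$. Then $f(B)\ge jk$. If $R\supseteq B$ is an edge with $f(R)<(j+1)k$, then $f(R\setminus B)\le f(R)-k$.
\end{lemma}
\begin{proof}
The first assertion is clear for $j=1$. For $j>1$, the message decoded by $B$ misses one of two disjoint edges of depth at least $j-1$ inside $B$, so $f(B)\ge k+(j-1)k$ by induction. If $R$ decoded a message outside $B$, we would have $f(R)\ge(j+1)k$. So it decodes some $d\in B$, and $f(R\setminus B)\le f(R\setminus d)\le f(R)-k$.
\end{proof}

\section{The Optimal Length at Every Maximum Degree}\label{sec:length}
By (\ref{eq:sandwich}), length $\ell$ always suffices when $\ell\ge\D(\ch)$. This section settles all other pairs of length and degree.

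\begin{theorem}\label{thm:length}
Fix integers $1\le\ell<\D$. For hypergraphs $\ch$ of maximum degree at most $\D$, the question whether $\beta(\ch)\le\ell$ is
\begin{itemize}
\item[(a)] solvable in polynomial time if $\D=2$;
\item[(b)] NP-complete if $\D\ge3$ and $\ell\le2$;
\item[(c)] undecidable if $\ell\ge3$.
\end{itemize}
For $\ell=3$ it remains undecidable on hypergraphs with $\eta(\ch)=3$, $\D(\ch)=4$ and edges of size at most $16$.
\end{theorem}

\subsection{Reducing the degree to one more than the length}
The construction rests on making many messages parallel while leaving each of them available for one more edge.

\begin{example}
Take a set $Y$ of messages and two further messages $x,x'$. Let the edges be all singletons, $\{x,x'\}$ and $Y\cup\{x,x'\}$. The edge $\{x,x'\}$ has depth $2$. For a scheme of length two, Lemma \ref{lem:force} gives $f(Y)\le1$, so all members of $Y$ are parallel. Each has degree only two.
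\end{example}

\begin{proposition}\label{prop:reduce}
Let $\ell\in\{2,3\}$. Let $\mc G$ be a problem in which $(v,\emptyset)$ is a client for every $v$ and each client lacks at most four messages. One can construct in polynomial time a hypergraph $\ch$ with $\eta(\ch)=\ell$, $\D(\ch)=\ell+1$ and edges of size at most $16$ such that:
\begin{itemize}
\item[(i)] if $\ch$ has a scheme of length $\ell$, then so has $\mc G$;
\item[(ii)] if $\mc G$ has a linear scheme of length $\ell$, then so has $\ch$.
\end{itemize}
\end{proposition}
\begin{proof}
\textit{Construction:} Replace each message $v$ by messages $v_1,v_2,\dots$, one for use in each client in which $v$ occurs. Link each consecutive pair $v_i,v_{i+1}$ by new messages $x_1,\dots,x_{\ell-1}$ and the clients
\begin{equation}\label{eq:link}
\big(x_j,\{v_i,v_{i+1},x_1,\dots,x_{j-1}\}\big),\qquad j\in[\ell-1].
\end{equation}
Call the resulting problem $\mc G'$.

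For each client $(D,S)$ of $\mc G'$, give $\ch$ a \textit{client edge} consisting of one new representative of each message in $D$ and two new representatives of each message in $S$. For a message $u$ of $\mc G'$, let $Y_u$ be the set of its representatives. Then $|Y_u|\le2+4(\ell-1)\le10$. Make every representative a singleton edge.

For $2\le j\le\ell$, take a sequence $B_{u,j}$ of $2^{j-1}$ new messages. Add as edges its dyadic blocks: the whole sequence, its halves, their halves, and so on down to singletons. Put $R_{u,1}=Y_u$, and add the edges
\[
R_{u,j}=R_{u,j-1}\cup B_{u,j},\qquad 2\le j\le\ell .
\]

A representative is in its singleton, its client edge and $\ell-1$ edges $R_{u,j}$. A member of $B_{u,j}$ is in $j$ blocks and $\ell-j+1$ further edges. So $\D(\ch)=\ell+1$. No edge has more than $10+2+4$ members. The only edges properly contained in a client edge are singletons, and no client edge of size greater than one is contained in a set $Y_u$. Hence client edges have depth at most $2$, the edges $B_{u,2},R_{u,2}$ have depth $2$, and the edges $B_{u,3},R_{u,3}$ have depth $3$. Thus $\eta(\ch)=\ell$.

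\textit{Proof of (i):} Let $f$ be the rank function of the scheme. We have $f(R_{u,\ell})\le\ell$. By Lemma \ref{lem:force}, $f(R_{u,j})\le j$ implies $f(R_{u,j-1})\le j-1$. So $f(Y_u)\le1$, and the members of $Y_u$ are parallel units. A client edge cannot decode one of two parallel members, so it decodes the representative of a message in $D$. The clients (\ref{eq:link}) now give $f(Y_{v_i},Y_{v_{i+1}})\le\ell-(\ell-1)=1$. Hence all representatives descending from one message $v$ of $\mc G$ are parallel.

Keep one of them for each $v$. On these messages, $f$ serves $\mc G$ at level $1$. By (\ref{eq:cond}), $f(d|T)=1$ says that $b_d$ is a function of $E(b)$ and the messages outside $T\cup d$. This holds on every message tuple, since all tuples have positive probability. Setting all messages that were not kept to zero therefore gives a scheme for $\mc G$.

\textit{Proof of (ii):} Let $U_v\subseteq\F^{\ell a}$ be the subspaces of the scheme. They have dimension $a$ because of the clients $(v,\emptyset)$. Assign $U_v$ to every $v_i$. In each link, assign to $x_1,\dots,x_{\ell-1}$ subspaces of dimension $a$ that complete $U_v$ to a direct sum decomposition of $\F^{\ell a}$. Give each representative the subspace of its message. This satisfies the client edges and the singletons of representatives.

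For each $u$, choose a decomposition $\F^{\ell a}=U^1\oplus\dots\oplus U^\ell$ into subspaces of dimension $a$ with $U^1=U_u$. Give the $i$th member of $B_{u,j}$ the subspace $U^{1+s}$, where $2^s$ is the largest power of two dividing $i$. This is the usual conflict-free coloring of intervals \cite{ELRS}. In each block and each edge $R_{u,j}$, the largest superscript occurs exactly once, and the message carrying it can be decoded.
\end{proof}

\subsection{Finite groups in three transmissions}
We use the following theorem of Slobodskoi \cite{Slo}: no algorithm decides, given a finite group presentation and a word $w_0$, whether $w_0$ is nontrivial in some finite quotient of the presented group. Encoding a presentation around a frame of three points is the idea of the partial Dowling geometries of \cite{KY}. The version below works directly with the encoder.

\begin{proposition}\label{prop:group}
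From a finite presentation and a word $w_0$ one can construct an index coding problem $\mc G$, satisfying the hypotheses of Proposition \ref{prop:reduce}, with the following property. If $w_0$ is nontrivial in some finite quotient, then $\mc G$ has a linear scheme of length $3$. Otherwise it has no scheme of length $3$.
\end{proposition}
\begin{proof}
Add a generator $t$ that occurs in no relator, and put $w=w_0tw_0^{-1}t^{-1}$. Introduce a symbol $e$ for the identity, and symbols for the generators, their inverses, and the prefixes of $w$ and of the relators. The presentation, together with the definitions of the new symbols, can then be written as finitely many equations $xy=z$ between symbols. Include the equations $xe=x$ and $ex=x$ for every symbol $x$. For an equation $o=(xy=z)$, write $o^{12}=x$, $o^{23}=y$ and $o^{13}=z$.

The messages of $\mc G$ are $p_1,p_2,p_3$ and the equations $o$. Besides the clients $(v,\emptyset)$, there are the following.
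\begin{itemize}
\item[(C1)] For each $o$, each three-element set $T\subseteq\{p_1,p_2,p_3,o\}$ and each $d\in T$, the client $(d,T\setminus d)$.
\item[(C2)] For distinct $o,\tilde o$ with $o^{ij}=\tilde o^{ij}$, the client $(p_i,\{o,\tilde o,p_h\})$, where $\{i,j,h\}=[3]$.
\item[(C3)] For $o=(we=w)$ and $\tilde o=(ee=e)$, the client $(o,\{\tilde o,p_3\})$.
\end{itemize}

\textit{Achievability:} Suppose $w_0\ne1$ in a finite quotient $Q$. Take the regular representation of $Q$ over a finite field $\F$ with more than $a=|Q|$ elements. Represent $t$ by a diagonal matrix with distinct nonzero entries. Each symbol $x$ gets an invertible matrix $M_x$, and all equations hold. Since $w_0$ permutes the coordinates without fixed points, $M_w$ is diagonal with no diagonal entry equal to $1$. So $M_w-I$ is invertible.

Let $U_{p_1},U_{p_2},U_{p_3}$ be the coordinate subspaces of $(\F^a)^3$. For $o=(xy=z)$, let
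\[
U_o=\{(M_zu,\,M_yu,\,u):u\in\F^a\}.
\]
The clients (C1) are satisfied because the matrices are invertible. Modulo $U_{p_h}$, the space $U_o$ is the graph of the invertible matrix $M_{o^{ij}}$. This gives (C2), since the two graphs there coincide and meet $U_{p_i}$ trivially. It also gives (C3), since the graphs of $M_w$ and $I$ meet trivially.

\textit{Converse:} Let $E$ be any scheme of length $3$ over $\F_q$. Let $K_o$ be the set of message tuples $s$ that vanish outside $\{p_1,p_2,p_3,o\}$ and satisfy $E(s)=E(0)$. By (C1), when three of these four coordinates vary and all others are fixed, $E$ is injective, and hence a bijection onto $\F_q^3$. Thus $K_o$ projects bijectively onto each of the four coordinates. Let $\pi_o^{ij}$ be the permutation of $\F_q$ that sends $s_{p_j}$ to $s_{p_i}$ for $s\in K_o$. Then $\pi_o^{12}\pi_o^{23}=\pi_o^{13}$.

Suppose $o^{ij}=\tilde o^{ij}$ with $o\neq\tilde o$. If $s\in K_o$ and $\tilde s\in K_{\tilde o}$ agree at $p_j$, the client (C2) cannot tell them apart, so they agree at $p_i$. Hence $\pi_o^{ij}$ depends only on $ij$ and the symbol $o^{ij}$, and we write it as $\pi^{ij}(o^{ij})$. Every equation $xy=z$ gives
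\[
\pi^{12}(x)\pi^{23}(y)=\pi^{13}(z).
\]
The equations $ze=z$, $ye=y$ and $ey=y$ give
\[
\pi^{13}(z)=\pi^{12}(z)\pi^{23}(e),\qquad \pi^{23}(y)=\pi^{12}(e)^{-1}\pi^{12}(y)\pi^{23}(e).
\]
Substituting, we find that $\phi(x)=\pi^{12}(x)\pi^{12}(e)^{-1}$ satisfies $\phi(x)\phi(y)=\phi(z)$. So $\phi$ defines a homomorphism into the symmetric group on $\F_q$.

Suppose $\phi(w)=1$, and let $o,\tilde o$ be as in (C3). Take $s\in K_o$ with $s_o\ne0$, and take $\tilde s\in K_{\tilde o}$ agreeing with it at $p_2$. Since $\pi^{12}(w)=\pi^{12}(e)$, they also agree at $p_1$. The client (C3) cannot tell them apart, although $\tilde s_o=0$. This contradiction shows that $\phi(w)\ne1$, and therefore $\phi(w_0)\ne1$.
\end{proof}

\subsection{Proving Theorem \ref{thm:length}}
We first record the known criteria for lengths one and two \cite{LT,SSK,BKL,MCJ} in the form that we need.

\begin{lemma}\label{lem:small}
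For a hypergraph $\ch$, each of $\rho(\ch)<2$ and $\beta(\ch)=1$ is equivalent to the existence of a set $U$ meeting every edge exactly once. Each of $\rho(\ch)\le2$ and $\beta(\ch)\le2$ is equivalent to the existence of a set $U$, partitioned into classes, such that every edge $R$ has a $d\in R\cap U$ for which $(R\cap U)\setminus d$ is empty or is contained in one class other than that of $d$.
\end{lemma}
\begin{proof}
Take $f$ from Lemma \ref{lem:rate} with $k=1$ and $\lambda=\rho(\ch)$. Let $U$ be the set of decoded messages, all of which are units. If $R$ decodes $d$, then $f((R\cap U)\setminus d)\le\rho(\ch)-1$. This set is empty if $\rho(\ch)<2$. If $\rho(\ch)\le2$, its members are parallel to each other and not to $d$.

Conversely, in the first case send $\sum_{v\in U}b_v$. In the second, assign pairwise independent vectors of $\F_q^2$ to the classes, for a large $q$, and send the sum of the $b_v$, $v\in U$, each multiplied by the vector of its class. Since $\rho\le\beta$, the equivalences follow.
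\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:length}]
(a) Form a multigraph whose vertices are the clients and whose edges are the messages of degree two. A set meeting each request-set once exists exactly when some matching covers all clients that have no message of degree one. This is decided by weighted matching \cite{Ed}.

(b) Lemma \ref{lem:small} gives membership in NP. For $\ell=1$, take an instance of exact cover by $3$-sets \cite{GJ}, with its elements as clients and its sets as messages. The maximum degree is at most $3$, and $\beta=1$ exactly when an exact cover exists.

For $\ell=2$, we reduce from set splitting with sets of size two or three \cite{GJ}, which asks for a two-coloring of the points with no monochromatic set. Let the messages of $\mc G$ be the points and two further messages $r,r'$. Its edges are the given sets, all singletons, $\{r,r'\}$, and $\{r,r',x\}$ for every point $x$. Given a valid coloring, give $r,r'$ different colors and send the sum of each color class. This is a linear scheme of length $2$.

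Conversely, consider the rank function of any scheme of length $2$. All messages are units, and every edge of size two or three meets exactly two parallel classes. Hence each point is parallel to exactly one of $r,r'$, and this is a valid coloring. Proposition \ref{prop:reduce} now gives an equivalent hypergraph of maximum degree $3$.

(c) Apply Proposition \ref{prop:reduce} with $\ell=3$ to the problem of Proposition \ref{prop:group}. The resulting hypergraph has $\beta\le3$ exactly when $w_0$ is nontrivial in a finite quotient. Slobodskoi's theorem gives the last assertion of Theorem \ref{thm:length}.

For larger $\ell$, let $\ch^+$ consist of two disjoint copies of $\ch$ and one edge containing all messages. Then $\D(\ch^+)=\D(\ch)+1$, and we claim that $\beta(\ch^+)=\beta(\ch)+1$. For the upper bound, add the codewords of the two copies, as in \cite[Proposition 1]{SSK}, and send one message uncoded. For the lower bound, take a scheme of length $m$ for $\ch^+$. Its codeword alone determines some $b_v$, say in the first copy. Some value of $b_v$ therefore occurs with at most $q^{m-1}$ codewords. Fixing the first copy with this value of $b_v$ gives a scheme of length $m-1$ for the second. Iterating the operation proves (c).
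\end{proof}

\begin{corollary}
No computable function of the number of messages bounds the smallest field size of an optimal scheme for all hypergraphs with $\D=4$, $\eta=\beta=3$ and edges of size at most $16$.
\end{corollary}
\begin{proof}
Such a bound would let an exhaustive search decide the last question in Theorem \ref{thm:length}.
\end{proof}

\section{The Optimal Rate at Maximum Degree Three}\label{sec:rate}
If $\D(\ch)\le2$, then $1\le\rho(\ch)\le\beta(\ch)\le2$, and Lemma \ref{lem:small} gives $\rho(\ch)=\beta(\ch)$. The rate is then computable in polynomial time and attained by a linear scheme. We now show that one more unit of degree brings in all of index coding.

\begin{theorem}\label{thm:rate}
There is an algorithm which, given an index coding problem $\mc I$, a rational $\lambda>0$ and an integer $k\ge4$, constructs a hypergraph $\ch$ with $\D(\ch)=3$ and edges of size at most $13$ such that
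\[
\rho(\ch)\le2+\frac1k\quad\Longleftrightarrow\quad\rho(\mc I)\le\lambda .
\]
\end{theorem}

The method of Proposition \ref{prop:reduce} does not apply here, because above rate two an edge of depth two no longer makes messages parallel. At level $k$ it only confines a set of messages, each of rank $k$, to rank $k+1$. We shall use these sets, in place of individual messages, as the variables of the reduction. A set can take part in many constraints although each of its members takes part in few.

\subsection{Moving the threshold to three}
\begin{lemma}\label{lem:three}
Given $\mc I$ and $\lambda$, one can construct an index coding problem $\mc J$ such that $\rho(\mc J)\le3$ if and only if $\rho(\mc I)\le\lambda$. Every message of $\mc J$ is demanded, and every client $(d,S)$ of $\mc J$ has $S\ne\emptyset$.
\end{lemma}
\begin{proof}
Delete the messages of $\mc I$ that nobody demands; this does not change the rate. Write $\lambda=N/m$ with integers $N\ge2$ and $m\ge1$. Split each message into $m$ messages, and each client into $m$ clients with the same side-information, one for each part of its demand. Codes for the new problem with alphabet size $q$ are codes for the old one with alphabet size $q^m$, and any code can be repeated $m$ times. So the rate is multiplied by $m$, and we may assume $\lambda=N$.

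For each message $v\in V$ of $\mc I$, take messages $z_i^v$ and $c_i^v$ with $i\in\mathbb Z_{2N+1}$. Identify all the $z_0^v$ with a single message $p$, and add one more message $c$. Write $z_1^S=\{z_1^s:s\in S\}$. The clients of $\mc J$ are:
\begin{itemize}
\item[(A1)] $(z^v_{i+N+1},\{z^v_i,z^v_{i+1}\})$ for all $v,i$;
\item[(A2)] $(c^v_i,\{z^v_i,z^v_{i+1},z^v_{i+N}\})$ for all $v,i$;
\item[(A3)] $(z^d_N,\,p\cup z_1^S)$ for every client $(d,S)$ of $\mc I$;
\item[(A4)] $(c,\,p\cup z_1^V)$.
\end{itemize}

\textit{Converse:} Suppose $\rho(\mc J)\le3$. By Lemma \ref{lem:rate}, some $f\in\mc M$ of total rank at most $3N$ serves $\mc J$ at level $N$, with every message of rank $N$. Fix $v$, drop the superscript, and put $t_i=f(z_{i+1}|z_i)$. By (A1) and (A2),
\[
2N+t_i=f(z_i,z_{i+1},z_{i+N+1})\le f(z_i,z_{i+1},z_{i+N})+t_{i+N}\le2N+t_{i+N}.
\]
Since $N$ generates $\mathbb Z_{2N+1}$, all the $t_i$ are equal. Also $N=f(z_{N+1}|z_1)\le t_1+\dots+t_N$, so $t_0\ge1$. Now (A2) gives $f(z_N|p,z_1)\le2N-(N+t_0)\le N-1$. For a client $(d,S)$ of $\mc I$, (A3) yields
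\[
N=f(z_N^d|p,z_1^S)\le f(z_1^d|p,z_1^S)+N-1 .
\]
So $g(S)=f(z_1^S|p)$ serves $\mc I$ at level $1$, and $g(V)\le N$ by (A4). Lemmas \ref{lem:closure} and \ref{lem:rate} give $\rho(\mc I)\le N$.

\textit{Achievability:} Let $g\in\mc M$ serve $\mc I$ at level $1$, with $g(V)\le N$ and all messages units. Adjoin $2N$ free units, placed in the positions of $\mathbb Z_{2N+1}$ other than $N+1$. Adjoin also a free element of rank $N-g(V)$, so that the total rank is $3N$. For each $v$, let $v$ fill position $N+1$, and assign to $z_i^v$ the elements in positions $i+1,\dots,i+N$. The set for $z_0^v$ does not depend on $v$. Assign the whole ground set to $c$ and to each $c_i^v$.

In (A1), the demand occupies the $N$ positions not used by the other two messages. In (A2) and (A4), the messages other than the demand have joint rank at most $2N$. In (A3), the demand has conditional rank $g(d|S)+N-1=N$. So $\mc J$ is served at level $N$, and $\rho(\mc J)\le3$.
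\end{proof}

\subsection{Cell systems}
For the rest of the construction, fix $k\ge4$.

\begin{definition}
A \emph{cell system} consists of a finite set of messages, a family of non-empty subsets called \emph{cells}, and disjoint ordered pairs $(y,z)$ of messages called \emph{opposite pairs}. Each message belongs to at most two cells, and the second member of an opposite pair belongs to exactly one. A \emph{realization} is an $f\in\mc M$ on the messages, of total rank at most $2k+1$, in which every message has rank $k$, every cell has rank at most $k+1$, and every opposite pair has rank $2k$.
\end{definition}

The \textit{load} of a cell is its number of messages, with second members of opposite pairs counted twice.

\begin{lemma}\label{lem:cells}
From a cell system with loads at most $11$ one can construct a hypergraph $\ch$ with $\D(\ch)=3$ and edges of size at most $13$ such that $\rho(\ch)\le2+1/k$ if and only if the system has a realization.
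\end{lemma}
\begin{proof}
For each opposite pair $(y,z)$, add a new message $z'$ to the cell of $z$, and create the edge $\{y,z,z'\}$. For each enlarged cell $Y$, take new messages $x_Y,x'_Y$ and create the edges $\{x_Y,x'_Y\}$ and $Y\cup\{x_Y,x'_Y\}$. Finally, make every message a singleton edge, except for the first members of opposite pairs. Every message then has degree at most $3$, with equality for $x_Y$, and edges have size at most $13$.

Suppose $\rho(\ch)\le2+1/k$, and take $f$ from Lemma \ref{lem:rate} at level $k$, with all messages of rank at most $k$. Messages that form singleton edges have rank $k$. Since $2k+1<3k$, Lemma \ref{lem:force} gives $f(Y)\le k+1$ for every enlarged cell. For an opposite pair, $f(z|z')$ and $f(z'|z)$ are therefore at most $1$. So the edge $\{y,z,z'\}$ must decode $y$, which gives $f(y)=k$ and $f(y,z)=2k$. Thus $f$ restricts to a realization.

Conversely, given a realization, raise its total rank to $2k+1$ with a free element. Let $z'$ be a copy of $z$, let $x'_Y$ be a copy of a member of $Y$, and let $x_Y$ be a copy of the whole ground set. This serves $\ch$ at level $k$: the edge $\{y,z,z'\}$ decodes $y$, and the two edges created for $Y$ decode $x_Y$. Apply Lemma \ref{lem:rate}.
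\end{proof}

We build cell systems from four gadgets. Each adds new messages to the distinct cells that it names, and may create further cells.
\begin{itemize}
\item $\near_j(Y,Y')$, for $1\le j\le k$: take cells $Y=Z_0,Z_1,\dots,Z_j=Y'$, the inner ones new. For each $i\in[j]$, put a new message into both $Z_{i-1}$ and $Z_i$.
\item $\far_j(Y,y)$, for $1\le j\le k-1$ and a message $y$ not yet in an opposite pair: take a new cell $Z$ and impose $\near_{k-1-j}(Y,Z)$, or let $Z=Y$ if $j=k-1$. Put a new message $z$ into $Z$ and make $(y,z)$ an opposite pair. By $\far_j(Y,Y')$ we mean this gadget for a new message $y$ placed in the cell $Y'$.
\item $\tri(Y;Y',Y'')$: put a new message $y$ into both $Y'$ and $Y''$, and impose $\near_1(Y,Y')$, $\near_1(Y,Y'')$ and $\far_1(Y,y)$.
\item $\same(Y,Y')$: take new cells $Z_1,Z_1',Z_2,Z_2'$. Impose $\tri(Z_i;Z_i',Y)$ and $\tri(Z_i;Z_i',Y')$ for $i=1,2$, and $\far_2(Z_1,Z_2)$.
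\end{itemize}

\begin{lemma}\label{lem:sound}
In every realization $f$, the gadgets have the following consequences.
\begin{itemize}
\item[(a)] $\near_j(Y,Y')$ implies $f(Y'|Y)\le j$ and $f(Y|Y')\le j$.
\item[(b)] $\far_j(Y,y)$ implies $f(Y,y)\ge k+1+j$, and $\far_j(Y,Y')$ implies $f(Y,Y')\ge k+1+j$.
\item[(c)] $\tri(Y;Y',Y'')$ implies that the three cells have rank $k+1$ and that
\[f(Y,Y')=f(Y,Y'')=f(Y,Y',Y'')=k+2.\]
\item[(d)] $\same(Y,Y')$ implies that $Y$ and $Y'$ lie in each other.
\end{itemize}
\end{lemma}
\begin{proof}
A cell has rank at most $1$ over any of its messages. Summing along the path gives (a). For (b), we have $f(Y,y)\ge f(y,z)-f(z|Y)\ge2k-(k-1-j)$.

For (c), parts (a) and (b) give
\[
k+2\le f(Y,y)\le f(Y,Y')\le\min\{f(Y),f(Y')\}+1\le k+2 .
\]
So equality holds throughout, and $Y'$ lies in $Y\cup y$. The same argument applies to $Y''$.

For (d), part (c) shows that $Y$ and $Y'$ have rank $k+1$ and lie in $Z_i\cup Z_i'$. Thus $F_i=Z_i\cup Z_i'\cup Y\cup Y'$ has rank $k+2$, while $f(F_1,F_2)\ge k+3$ by (b). Submodularity gives $f(Y,Y')\le2(k+2)-(k+3)=k+1$.
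\end{proof}

For the other direction, let $h\in\mc M$ have total rank $2k+1$. Suppose that each cell $Y$ named in a gadget has been assigned a set $\hat Y$ of rank $k+1$. We say that the gadget \textit{fits} if, after adjoining generic elements, its new cells can be assigned sets of rank $k+1$ and its new messages sets of rank $k$, so that the set of each message lies in the sets of its cells and every opposite pair has rank $2k$. Generic elements change neither the old ranks nor the total rank. Gadgets can therefore be fitted one after another, and if all of them fit, the sets of the messages define a realization.

\begin{lemma}\label{lem:fit}
The gadgets fit under the following conditions.
\begin{itemize}
\item[(a)] $\near_j(Y,Y')$ fits if a set $C$ of rank $k+1-j$ lies in both $\hat Y$ and $\hat Y'$.
\item[(b)] $\far_j(Y,y)$ fits if $y$ has been assigned a set $\hat y$ of rank $k$ with $h(\hat Y,\hat y)\ge k+1+j$. Also $\far_j(Y,Y')$ fits if $h(\hat Y,\hat Y')\ge k+1+j$.
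\item[(c)] $\tri(Y;Y',Y'')$ fits if $\hat Y,\hat Y',\hat Y''$ are three different $(k+1)$-subsets of an independent set of $k+2$ units.
\item[(d)] $\same(Y,Y')$ fits if $\hat Y=\hat Y'$.
\end{itemize}
\end{lemma}
\begin{proof}
A unit generic in a set of rank $k+1$ adds $1$ to the rank of any set of earlier elements that has rank at most $k$. We use this repeatedly.

(a) Adjoin in turn units $u_1,\dots,u_j$ generic in $\hat Y$ and units $u'_1,\dots,u'_j$ generic in $\hat Y'$. Assign $C\cup\{u_{i+1},\dots,u_j,u'_1,\dots,u'_i\}$ to the inner cell $Z_i$. Assign $C\cup\{u_{i+1},\dots,u_j,u'_1,\dots,u'_{i-1}\}$ to the message shared by $Z_{i-1}$ and $Z_i$. These sets have ranks $k+1$ and $k$ respectively. The first message lies in $\hat Y$ and the last in $\hat Y'$.

(b) Adjoin $u$ of rank $j+1$ generic in $\hat Y$, and then $u'$ of rank $k-1-j$ generic in the whole ground set. Put $\hat z=\{u,u'\}$. Since $h(\hat Y|\hat y)\ge j+1$, we get $h(\hat z|\hat y)=h(\hat z)=k$. If $j=k-1$, then $\hat z$ lies in $\hat Y$ and we are done. Otherwise adjoin a unit $u''$ generic in $\hat Y$, put $\hat Z=\{u,u',u''\}$, and apply (a) with $C=\{u,u''\}$, which has rank $j+2$. For $\far_j(Y,Y')$, first take $\hat y$ to be an element of rank $k$ generic in $\hat Y'$. Then $h(\hat y|\hat Y)\ge j$, as required.

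(c) Put $\hat y=\hat Y'\cap\hat Y''$ and apply (a) and (b).

(d) Adjoin units $u_0,\dots,u_k$ generic in $\hat Y$, and then units $w_1,w_2$ generic in the whole ground set. These $k+3$ units are independent. The sets $B=\{u_0,\dots,u_k\}$ and $\hat Y$ lie in each other, so we may replace $\hat Y$ by $B$. Put $\hat Z_i=(B\setminus u_i)\cup w_i$ and $\hat Z_i'=(B\setminus u_0)\cup w_i$. The four $\tri$ gadgets fit by (c). The $\far$ gadget fits by (b), since $h(\hat Z_1,\hat Z_2)=k+3$.
\end{proof}

\subsection{Proving Theorem \ref{thm:rate}}
\begin{proof}[Proof of Theorem \ref{thm:rate}]
Let $\mc J$ be the problem from Lemma \ref{lem:three}, and now let $V$ denote its message set. By Lemma \ref{lem:cells}, it suffices to build a cell system with loads at most $11$ that has a realization exactly when $\rho(\mc J)\le3$.

\textit{Construction:} Take \textit{principal} cells $P$ and $T$, two principal cells $Y_v,Y'_v$ for each $v\in V$, and one principal cell $T_c$ for each client $c$. They are initially empty. Impose the following gadgets.
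\begin{itemize}
\item[(B1)] $\tri(P;Y_v,Y'_v)$ for each $v$.
\item[(B2)] $\far_3(P,T)$, and $\near_2(Y_v,T)$ for each $v$.
\item[(B3)] For each client $c=(d,S)$: $\far_2(P,T_c)$, $\far_3(Y'_d,T_c)$, and $\near_1(Y_s,T_c)$ for each $s\in S$.
\end{itemize}
These are defined because $k\ge4$. To bound the loads, replace each principal cell by a sequence of cells, one for each listed gadget that names it, and join consecutive cells by $\same$.

A listed gadget adds at most $3$ to the load of a cell that it names, and $\same$ adds $4$. So the cells of these sequences have load at most $11$. The cells $Z_i,Z_i'$ of a $\same$ gadget have load at most $7$, and all other cells have load at most $3$.

\textit{Converse:} Let $f$ be a realization. By Lemma \ref{lem:sound}(d), the cells of a sequence are interchangeable, and we refer to them by their principal name. Put $f_P=f(\cdot|P)$. By (B1) and Lemma \ref{lem:sound}(c), $f(P)=k+1$ and
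\[
f_P(Y_v)=f_P(Y'_v)=f_P(Y_v,Y'_v)=1 .
\]
By (B2), $3\le f_P(T)\le f_P(T,Y_v)\le1+2$. Thus, with respect to $f_P$, every $Y_v$ lies in the set $T$ of rank $3$. For a client $c=(d,S)$ and $s\in S$, (B3) similarly gives $2\le f_P(T_c)\le f_P(T_c,Y_s)\le1+1$. So every such $Y_s$ lies in the set $T_c$ of rank $2$. Finally, $f_P(T_c,Y'_d)\ge(k+4)-(k+1)=3$.

It follows that $g(S)=f_P(\bigcup_{v\in S}Y_v)$ satisfies $g(V)\le3$ and
\[
g(d|S)\ge f_P(Y_d|T_c)=f_P(Y'_d|T_c)\ge1
\]
for every client. By Lemma \ref{lem:closure}, $g\in\mc M$. By Lemma \ref{lem:rate}, $\rho(\mc J)\le3$.

\textit{Achievability:} Let $g\in\mc M$ serve $\mc J$ at level $1$, with $g(V)\le3$ and all messages units. Adjoin a free element to obtain a set $W\supseteq V$ of rank exactly $3$. For each client $c=(d,S)$ we have $g(S)\le2$. Adjoin an element $u_c$ of rank $2-g(S)$ generic in $W$, and put $L_c=S\cup u_c$. Then $L_c$ has rank $2$ and $L_c\cup d$ has rank $3$.

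Adjoin free units $p_0,\dots,p_k$ and a free element of rank $k-3$. The total rank is now $2k+1$. With $P_i=\{p_0,\dots,p_{k-i}\}$, assign
\[
\hat P=P_0,\quad \hat Y_v=P_1\cup v,\quad \hat Y'_v=(P_0\setminus p_0)\cup v,\quad \hat T_c=P_2\cup L_c,\quad \hat T=P_3\cup W,
\]
using the same set throughout each sequence. All these sets have rank $k+1$.

We check the conditions of Lemma \ref{lem:fit}. The $\same$ gadgets fit by (d). The gadgets (B1) fit by (c), with the independent set $P_0\cup v$. The $\near$ gadgets in (B2) and (B3) fit with $C=P_3\cup v$ and $C=P_2\cup s$ respectively. For the three kinds of $\far$ gadgets, the relevant unions are $P_0\cup W$, $P_0\cup L_c$ and $P_0\cup L_c\cup d$. Their ranks are $k+4$, $k+3$ and $k+4$, as required. So the system has a realization.
\end{proof}

\subsection{Consequences at degree three}
We use two results from the literature. A matroid is \textit{almost entropic} if its rank function is a limit of joint entropy functions; such limits form a closed convex cone. Yashfe \cite{Y} proved that no algorithm decides whether a finite matroid is almost entropic. Blasiak, Kleinberg and Lubetzky \cite{BKLlex} constructed index coding problems whose optimal rate is strictly below the infimum of the rates of vector linear codes over all finite fields.

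\begin{corollary}\label{cor:rate}
Consider hypergraphs with $\D(\ch)=3$ and edges of size at most $13$.
\begin{itemize}
\item[(a)] For every fixed integer $k\ge4$, it is undecidable whether $\rho(\ch)\le2+1/k$.
\item[(b)] For some such $\ch$, we have $\rho(\ch)\le9/4$, while the infimum of the rates of vector linear codes over all finite fields exceeds $9/4$.
\item[(c)] There is an algorithm that computes $\rho$ to any requested accuracy on these hypergraphs if and only if there is one for all index coding problems.
\end{itemize}
\end{corollary}
\begin{proof}
(a) We use the index coding problem of a matroid, as in \cite{BKLlex}. Let $r$ be a matroid rank function on $V$, with dual $r^*(S)=|S|-r(V)+r(V\setminus S)$. We may assume $r^*(V)>0$, since otherwise $r$ is the entropy function of independent bits. Let $\mc I$ have all the clients $(d,S)$ with $r^*(d|S)=1$. By Theorem \ref{thm:rate} and \cite{Y}, it suffices to show that $\rho(\mc I)\le r^*(V)$ exactly when $r$ is almost entropic.

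Suppose $\rho(\mc I)\le r^*(V)$, and let $f$ be a limit of rank functions of codes as in Lemma \ref{lem:rate}. Along any ordering of $V$, each increment of $f$ is at least that of $r^*$, while $f(V)\le r^*(V)$. So $f=r^*$. By (\ref{eq:cond}), along these codes
\[
H(b_S|X)/\log q\ \longrightarrow\ |S|-r^*(V)+r^*(V\setminus S)=r(S).
\]
The left side is a nonnegative combination of entropy functions, so $r$ is almost entropic.

Conversely, take random variables $Z_v$ with $|H(Z_S)-r(S)|\le\epsilon$ for all $S$. Take $n$ independent samples and compress each $Z_v^n$ to a string $\tilde Z_v$ of $m=\lceil n(1+2\epsilon)\rceil$ bits, from which it can be recovered with vanishing error. By Fano's inequality this changes joint entropies by $o(n)$. For the channel $X=(b_v+\tilde Z_v)_{v\in V}$ on $m$-bit inputs,
\[
I(b_S;X|b_{V\setminus S})=m|S|+H(\tilde Z_{V\setminus S})-H(\tilde Z_V).
\]
Divide by $n$, and let $n\to\infty$ and then $\epsilon\to0$. This shows that $r^*\in\mc M$, and Lemma \ref{lem:rate} gives $\rho(\mc I)\le r^*(V)$.

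(b) Take $\mc I$ from \cite{BKLlex} and a rational $\lambda$ strictly between its optimal and linear rates. Apply Theorem \ref{thm:rate} with $k=4$, so that $\rho(\ch)\le9/4$. Suppose that the infimum of the linear rates of $\ch$ were at most $9/4$. Then the function $f$ in the proof of Lemma \ref{lem:cells} could be taken to be a limit of functions $\gamma\dim\sum_{v\in S}U_v$, for subspaces over finite fields.

The converse arguments above use only the polymatroid axioms, together with unions, restrictions and conditioning. On subspaces these operations are sums, omissions and quotients. They would therefore give a limit of the same kind, of total rank at most $N$, that serves the split problem in the proof of Lemma \ref{lem:three} at level $1$. For any $\epsilon>0$ we would obtain subspaces and an integer $a\ge1$ such that $\dim\sum_vU_v\le(N+\epsilon)a$ and, for every client, $U_d\cap\sum_{s\in S}U_s$ has codimension at least $a$ in $U_d$. Over a large extension field, each $U_d$ has an $a$-dimensional subspace meeting all these intersections trivially. These subspaces form a linear code for $\mc I$ of rate at most $\lambda+\epsilon$, contradicting the choice of $\lambda$.

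(c) The rate of a hypergraph is the minimum of finitely many index coding rates, one for each set of decoding choices. This gives one direction. For the other, an algorithm for our hypergraphs confirms $\rho(\ch)>9/4$ in finite time whenever it is true. By Theorem \ref{thm:rate}, we can then enumerate all positive rationals below $\rho(\mc I)$. Enumerating codes gives upper bounds that converge to $\rho(\mc I)$. Run both processes until the bounds are close enough.
\end{proof}

\section{Discussion}\label{sec:discussion}
The characterization of the optimal length in \cite{SSK} stops at the last degree for which a decidable one exists, and its conditions for lengths one and two are NP-complete to check already at that degree. At degree four, no computable hypergraph parameter determines the optimal length. The same is true of the comparison of the optimal rate with $9/4$ at degree three. Since our edges have bounded size, these statements persist when the number of edges meeting any one edge, the parameter $\Gamma$ of \cite{KMK}, is bounded by a suitable constant.

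The undecidability results depend on the freedom to enlarge the alphabet: over a fixed field, the optimal length can be found by exhaustive search. For numerical approximation of the rate we have proved only the equivalence in Corollary \ref{cor:rate}(c). We have not tried to minimize the edge sizes $16$ and $13$, and the smallest sizes that give undecidability remain to be found. It also remains to determine which rational thresholds between $2$ and $3$, other than $2+1/k$ with $k\ge4$, are undecidable at degree three.

\end{document}
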